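# A short proof of the equilibrium criterion for optimal control problems with time inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Ji's theorem that a deterministic control problem with time inconsistency has an open-loop equilibrium exactly when an associated quasi-variational problem is solvable. Adding a total derivative to the cost makes it unnecessary to linearize the perturbed trajectory. Under Ji's Lipschitz hypotheses, the criterion holds at every time when the control set is closed. For an arbitrary control set, it holds almost everywhere when the running cost is bounded on bounded sets. Examples show that neither qualification can be omitted, and that the exponential in the original statement must be read as a transition matrix.

**Keywords:** time inconsistency; open-loop equilibrium; quasi-variational problem; increment formula

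## 1. Introduction

When the cost of a control problem depends on the time and state from which it is evaluated, Bellman's principle may fail. Following Strotz [1], one then looks for a control from which the decision maker never gains, to first order, by a brief deviation.

Feedback equilibria of this kind were studied by Ekeland and Lazrak [2] and by Björk, Khapko and Murgoci [3]. Hu, Jin and Zhou [4, 5] introduced and characterized open-loop equilibria for stochastic linear quadratic problems. For nonlinear stochastic systems, Djehiche and Huang [6] gave a characterization at almost every time. They assume bounded, twice differentiable coefficients and quote the expansion of the cost from a stochastic maximum principle. Hamaguchi [7] treated recursive costs by variational methods, with adjoint equations of first and second order.

For deterministic nonlinear systems, Ji [8, Theorem 3.3] characterized the existence of an equilibrium by a quasi-variational problem. His proof introduces transition matrices and adjoint functions that depend on the length of the deviation. Two propositions establish their convergence, and a piecewise formula for the difference quotient of the state is then substituted into the cost.

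We replace these steps by one integration by parts. It puts the cost in a form in which exchanging the perturbed state for the unperturbed one causes only a second-order error. No limit of the difference quotient of the state is taken. Nor do we need differentiability of the flow, on which exact increment formulas such as [9] rest. A short compactness argument then shows, for closed control sets, that the equilibrium limit exists at *every* time. The definition requires this, whereas [8] computes the limit only almost everywhere.

The tools are classical. Adding a total derivative is the device of Carathéodory and Krotov (see [10]), and Proposition 3.1 is a form of Rozonoer's increment formula [11]. The compactness step is the closed-graph argument in Berge's maximum theorem [12]. We prove what we need directly, using only basic facts about differential equations and Lebesgue integration.

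Read literally, the statement in [8] is false, and two adjustments are necessary. Its matrix exponential must mean the transition matrix, and some restriction is needed when the control set is not closed. For closed control sets, bounded or not, we add no hypothesis.

Section 2 sets out the problem. Section 3 contains the whole proof. Section 4, which the proof does not use, gives the counterexamples that force the two adjustments.

## 2. Problem setting

Fix $T>0$, $y_0\in R^n$ and a nonempty set $U\subset R^m$. A control is an element of $\mathcal U[0,T]=L^\infty([0,T];U)$, represented by a bounded Lebesgue measurable map into $U$. For an initial pair $(t,x)$, the state and the cost are given by

$$
\dot Y(s)=h(s,Y(s),u(s)),\quad s\in[t,T],\qquad Y(t)=x, \tag{2.1}
$$

$$
K(t,x;u)=\int_t^T\phi(t,x;s,Y(s),u(s))\,ds+\psi(t,x;Y(T)). \tag{2.2}
$$

Here time variables range over $[0,T]$ and state variables over $R^n$.

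**Problem (TIP).** For each initial pair $(t,x)$, minimize $K(t,x;\cdot)$.

These minimization problems may conflict with one another, so the following notion of solution is used [4, 8].

**Definition 2.1.** Let $\bar u$ be a control and $\bar Y$ its trajectory from $(0,y_0)$. Let $u^{\varepsilon,t,v}$ equal $v$ on $(t,t+\varepsilon]$ and $\bar u$ elsewhere. We call $\bar u$ an *equilibrium control* if, for every $t\in[0,T]$, the following limits exist and satisfy

$$
\lim_{\varepsilon\searrow0}\frac{K(t,\bar Y(t);u^{\varepsilon,t,v})-K(t,\bar Y(t);\bar u)}{\varepsilon}\ge0\qquad\text{for all }v\in U. \tag{2.3}
$$

If this holds for almost every $t$, we call $\bar u$ an *a.e. equilibrium control*.

At $t=T$ the quotient is zero, so only $t<T$ matters. The hypotheses of [8] are the following.

**[H]** 1) The maps $h,\phi,\psi$ are continuous, and continuously differentiable in the state variable $y$.

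2) There is $L>0$ such that $|h(s,0,u)|\le L$ and

$$
|h(s,y_1,u_1)-h(s,y_2,u_2)|\le L(|y_1-y_2|+|u_1-u_2|).
$$

3) Each of $h_y,\phi_y,\psi_y$ is $L$-Lipschitz in $y$ and bounded by $L$ at $y=0$.

These derivatives are jointly continuous, since by 3) they are uniform limits of difference quotients.

In [8] the cost is taken to be well defined under conditions that are left unspecified. We use the following one, **which follows from [H] when $U$ is closed**.

**[B]** The map $\phi$ is bounded on bounded subsets of its domain.

## 3. Equilibrium control

Assume [H]. Fix a control $\bar u$ with trajectory $\bar Y$, and put

$$
H(t,x;s,y,u,p)=\langle p,h(s,y,u)\rangle+\phi(t,x;s,y,u).
$$

Let $\Phi$ be the transition matrix defined by

$$
\partial_r\Phi(r,s)=h_y(r,\bar Y(r),\bar u(r))\,\Phi(r,s),\qquad \Phi(s,s)=I. \tag{3.1}
$$

It is written as $\exp\int_s^r h_y$ in [8]; see Example 4.1. The quasi-variational problem is

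$$
\begin{cases}
\bar Y(t)=y_0+\displaystyle\int_0^t h(s,\bar Y(s),\bar u(s))\,ds,\\[2mm]
\omega(t)=\displaystyle\int_t^T\Phi^\top(s,t)\,\phi_y(t,\bar Y(t);s,\bar Y(s),\bar u(s))\,ds+\Phi^\top(T,t)\,\psi_y(t,\bar Y(t);\bar Y(T)),\\[2mm]
\bar u(t)\in\displaystyle\arg\min_{v\in U}H(t,\bar Y(t);t,\bar Y(t),v,\omega(t)).
\end{cases} \tag{3.2}
$$

A solution is a pair $(\bar Y,\omega)$ that satisfies (3.2) with some control $\bar u$.

For $t,s\in[0,T]$ and $u\in U$, define

$$
p(t,s)=\int_s^T\Phi^\top(r,s)\,\phi_y(t,\bar Y(t);r,\bar Y(r),\bar u(r))\,dr+\Phi^\top(T,s)\,\psi_y(t,\bar Y(t);\bar Y(T)),
$$

$$
G(t,s,u)=H(t,\bar Y(t);s,\bar Y(s),u,p(t,s)).
$$

By dominated convergence $p$ is continuous. Hence so are $G$ and $\omega(t)=p(t,t)$. The inclusion in (3.2) says that $\bar u(t)$ minimizes $G(t,t,\cdot)$. By variation of constants, $p(t,\cdot)$ is the Lipschitz solution of

$$
\partial_sp=-H_y(t,\bar Y(t);s,\bar Y(s),\bar u(s),p)\quad\text{a.e.},\qquad p(t,T)=\psi_y(t,\bar Y(t);\bar Y(T)). \tag{3.3}
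$$

**Proposition 3.1.** Assume [H] and [B]. For every $t<T$ and $v\in U$, as $\varepsilon\searrow0$,

$$
K(t,\bar Y(t);u^{\varepsilon,t,v})-K(t,\bar Y(t);\bar u)=\int_t^{t+\varepsilon}\big[G(t,s,v)-G(t,s,\bar u(s))\big]\,ds+O(\varepsilon^2). \tag{3.4}
$$

*Proof.* Write $x=\bar Y(t)$ and $p(s)=p(t,s)$, and set

$$
F(s,y,u)=H(t,x;s,y,u,p(s))+\langle\dot p(s),y\rangle,\qquad g(y)=\psi(t,x;y)-\langle p(T),y\rangle.
$$

For any control $u$ with trajectory $Y$ from $(t,x)$, integrating $\frac{d}{ds}\langle p,Y\rangle$ gives

$$
K(t,x;u)=\langle p(t),x\rangle+\int_t^TF(s,Y(s),u(s))\,ds+g(Y(T)). \tag{3.5}
$$

In this notation, (3.3) reads $F_y(s,\bar Y(s),\bar u(s))=0$ a.e. and $g_y(\bar Y(T))=0$.

Take $u=u^{\varepsilon,t,v}$. Gronwall's inequality gives

$$
\max_{[t,T]}|Y-\bar Y|\le Le^{LT}\int_t^{t+\varepsilon}|v-\bar u(s)|\,ds=O(\varepsilon).
$$

By [H], $F_y$ and $g_y$ are Lipschitz in $y$ and bounded at $y=0$, uniformly in $u$ and almost every $s$. Therefore $g(Y(T))=g(\bar Y(T))+O(\varepsilon^2)$ and, uniformly in almost every $s$,

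$$
F(s,Y,u)=F(s,\bar Y,u)+\langle F_y(s,\bar Y,u),Y-\bar Y\rangle+O(\varepsilon^2).
$$

The inner product is $O(\varepsilon)$ on $(t,t+\varepsilon]$. It vanishes a.e. outside this interval, because there $u=\bar u$. Thus $Y$ may be replaced by $\bar Y$ in (3.5), with error $O(\varepsilon^2)$. Subtracting (3.5) for $\bar u$ leaves (3.4). ∎

**Theorem 3.2.** Assume [H]. Let $\bar u$ be a control, and define $\bar Y,\omega$ by the first two lines of (3.2), with $\Phi$ as in (3.1).

1) If $U$ is arbitrary and [B] holds, then $\bar u$ is an a.e. equilibrium control if and only if the inclusion in (3.2) holds for a.e. $t$.

2) If $U$ is closed, then $\bar u$ is an equilibrium control if and only if the inclusion holds for a.e. $t$. In that case $\bar u$ can be changed on a null set so that the inclusion holds for every $t$.

In particular, for closed $U$, Problem (TIP) has an equilibrium control if and only if (3.2) has a solution in $C([0,T];R^n)\times C([0,T];R^n)$, whether the inclusion is imposed everywhere or almost everywhere. For arbitrary $U$ the same equivalence holds under [B], with both sides understood almost everywhere.

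*Proof.* 1) Let $t<T$ be a Lebesgue point of $\bar u$. Since $G$ is continuous and bounded on bounded sets, for each $\eta>0$ there is $C_\eta$ such that

$$
|G(t,s,\bar u(s))-G(t,t,\bar u(t))|\le\eta+C_\eta\big(|s-t|+|\bar u(s)-\bar u(t)|\big),\qquad s\in[0,T].
$$

Average over $[t,t+\varepsilon]$, and let $\varepsilon$ and then $\eta$ tend to zero. By (3.4), the limit in (2.3) equals

$$
G(t,t,v)-G(t,t,\bar u(t))\qquad\text{for every }v\in U.
$$

So (2.3) is equivalent to the inclusion at every such $t$, hence at almost every $t$.

2) Necessity follows from 1). Conversely, suppose that the inclusion holds on a set $E$ of full measure, and fix any $t\in[0,T]$. Since $\bar u$ is bounded and $U$ is closed, every sequence $s_k\to t$ in $E$ has a subsequence along which $\bar u(s_k)$ tends to some $w\in U$. Passing to the limit in

$$
G(s_k,s_k,\bar u(s_k))\le G(s_k,s_k,v),\qquad v\in U,
$$

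shows that $w$ minimizes $G(t,t,\cdot)$. Consequently $G(t,s,\bar u(s))\to\min_UG(t,t,\cdot)$ as $s\to t$ in $E$. For $t<T$, (3.4) now shows that the limit in (2.3) exists and equals

$$
G(t,t,v)-\min_UG(t,t,\cdot)\ge0.
$$

Finally, at each $t\notin E$ replace $\bar u(t)$ by one such $w$, which exists because $E$ is dense. The control remains bounded and Lebesgue measurable, and $\bar Y,\omega,G$ are unchanged. The inclusion now holds everywhere.

The existence statements follow because $\bar Y$ and $\omega$ are continuous for every control. ∎

**Remark 3.3.** Suppose that $U$ is not closed, but $h$ and $\phi$ extend continuously to control values in its closure. The same argument, with $w$ in the closure and $\inf_U$ in place of $\min_U$, proves the equivalence in 2). Only the final change on a null set needs $w\in U$.

## 4. Examples concerning the hypotheses

In each example $T=1$ and [H] holds.

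**Example 4.1 ($\Phi$ cannot be the ordinary matrix exponential).** Let $n=3$, $U=R$ and

$$
h=(\arctan u,\ y_1,\ sy_2)^\top,\qquad \psi=y_3,\qquad \phi=-c(s)\arctan u,\qquad c(s)=\tfrac16(1-s)^2(2+s).
$$

Up to terms independent of $v$, the function minimized in (3.2) is $(\Phi_{31}(1,t)-c(t))\arctan v$. For the transition matrix,

$$
\Phi_{31}(1,t)=\int_t^1s(s-t)\,ds=c(t),
$$

so every control is an equilibrium by Theorem 3.2. However, the $(3,1)$ entry of $\exp\int_t^1h_y\,ds$ is

$$
\tfrac14(1-t)^2(1+t)=c(t)-\tfrac1{12}(1-t)^3.
$$

With this matrix in place of $\Phi$, the minimum is not attained for any $t<1$, and (3.2) has no solution.

In the remaining examples $h=0$, $\psi=0$, and $\phi=\phi(t;s,u)$ does not depend on the state. Thus $\omega=0$, and (3.2) asks that $\bar u(t)$ minimize $\phi(t;t,\cdot)$. The quotient in (2.3) is the average of $\phi(t;s,v)-\phi(t;s,\bar u(s))$ over $[t,t+\varepsilon]$.

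**Example 4.2 (closedness cannot be omitted in part 2).** Let $U=(0,1]$ and

$$
\phi(t;s,u)=s^2(u-s)^2+\frac{(s-t)^2}{(s-t)^2+u^2}.
$$

Then [B] holds. The control with $\bar u(0)=1$ and $\bar u(t)=t$ for $t>0$ satisfies (3.2) at every time. By part 1) of Theorem 3.2, any equilibrium must equal $\bar u$ a.e. But $\phi(0;s,s)=1/2$ for $s>0$, while $\phi(0;s,v)\to0$ as $s\to0$. The limit in (2.3) at $t=0$ is therefore $-1/2$, and no equilibrium exists.

**Example 4.3 ([B] cannot be omitted in part 1, even if all costs are finite).** We use a singularity on the diagonal like that in [7, Example 2.4]. Remove from $[0,1]$ the intervals

$$
\big(k2^{-j},\ k2^{-j}+\tfrac14\,2^{-3j/2}\big),\qquad j\ge0,\quad 0\le k<2^j.
$$

Their lengths sum to less than $1$, so the remaining closed set $S$ has positive measure. Put $d(s)=\operatorname{dist}(s,S)$, $U=\{-1\}\cup(0,1]$, and

$$
\phi(t;s,-1)=d(s),\qquad \phi(t;s,u)=|u-d(s)|+\frac{|s-t|^{1/2}}{|s-t|+u}\quad(u>0).
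$$

All costs are finite, since $0\le\phi\le1+|s-t|^{-1/2}$. The unique minimizer of $\phi(t;t,\cdot)$ is $\bar u(t)=-1$ for $t\in S$, and $\bar u(t)=d(t)$ otherwise. Hence this control satisfies (3.2) at every time.

Suppose that $u$ is an a.e. equilibrium. Since $\phi(t;s,u(s))\ge\phi(s;s,u(s))$, Lebesgue's differentiation theorem and (2.3) show that $u(t)$ minimizes $\phi(t;t,\cdot)$ for a.e. $t$. Thus $u=\bar u$ a.e.

Now let $t\in S\setminus\{1\}$ and $\varepsilon=2^{1-j}\le1-t$. The interval $[t,t+\varepsilon]$ contains a removed interval of length $\frac14(\varepsilon/2)^{3/2}$. On that interval $0<d(s)\le s-t$, so $\phi(t;s,\bar u(s))\ge\frac12\varepsilon^{-1/2}$. For $v=-1$, the quotient in (2.3) is therefore at most $\varepsilon-2^{-9/2}$. Letting $j\to\infty$ shows that (2.3) fails throughout $S\setminus\{1\}$. Hence no a.e. equilibrium exists.
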